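# A Short Proof of the Joint Asymptotic Normality of Local Linear and Center Weighted Median Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

The blind image deblurring method of Kang, Mukherjee and Qiu (2018) looks for edges by comparing a local linear kernel estimator with a center weighted median. Its threshold comes from a joint normal limit for the two estimators, originally proved through a Bahadur representation of the median. In this paper, the limit is derived from one exact identity between events and one application of the Lindeberg–Feller theorem, so that no random remainder has to be estimated. The proof applies at an interior point when the noise is i.i.d. with mean and median zero, finite variance and a distribution function with positive derivative at zero, and the blurred image varies by $o(1/k)$ over a window of radius $k$ pixels. These conditions follow from the original ones, with the smoothness condition read as in the original proof. We also show that its most literal reading suffices unless the noise density is constant near zero, in which case the limit can fail.

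*Keywords:* Asymptotic normality; Blind image deblurring; Edges; Lindeberg–Feller theorem; Median filter; Nonparametric regression.

# 1 Introduction

A recorded image usually contains both blur and noise, and the two call for different treatments. Averaging nearby pixels suppresses noise, but it spreads an edge further. A local restoration method must therefore decide, at each pixel, whether an edge is close by. The usual model is

$$Z(x,y)=G\{f\}(x,y)+\varepsilon(x,y),\qquad (x,y)\in\Omega=[0,1]^2, \tag{1}$$

where $f$ is the true image, $G\{f\}(x,y)=\iint g(u,v;x,y)f(x-u,y-v)\,du\,dv$ is its blurred version, $g$ is a point spread function that may change with location, and $\varepsilon$ is noise. Kang, Mukherjee and Qiu (2018), referred to below as KMQ, base the decision on the difference between a local linear kernel (LLK) estimator and a center weighted median (CWM). Their Proposition 1 gives the joint limit distribution of the two.

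For i.i.d. data and equal weights, the joint limit of the mean and the median goes back to Laplace (cf. Stigler, 1973), and other quantiles have been treated as well (e.g., Lin et al., 1980; Ferguson, n.d.). Several general techniques are available. Some proofs approximate the quantile almost surely by a sum of indicators (e.g., Bahadur, 1966; Bhattacharya and Gangopadhyay, 1990), and KMQ's is of this kind. Some obtain the approximation in probability only, which is much easier (e.g., Ghosh, 1971; see Bräutigam and Kratz, 2019, for joint limits and Li et al., 2026, for weighted quantiles). Others derive it from convexity (e.g., Hjort and Pollard, 1993). A last group makes no such approximation and rewrites an event about a quantile as an event about a count (e.g., Serfling, 1980, Section 2.3.3). Closest to our argument are Swanson (2011), who derives a limit theorem for vectors of quantiles from the multivariate Lindeberg–Feller theorem, and Einmahl and He (2026), who combine Lindeberg's theorem with quantile inversion for non-identically distributed data.

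This paper is based on the observation that *the joint distribution function of the LLK and CWM estimators, at any given argument, is exactly the probability that a sum of independent vectors lies in a quadrant*. The counting device behind this is classical. Our contribution is to show that it handles the linear estimator, the two sets of weights and the varying image intensity at once, so that all three lemmas of KMQ can be dropped.

Section 2 defines the estimators and states the result. Section 3 compares the proof with existing arguments, and Section 4 contains some remarks. The proof is in Appendices A and B. Appendix C concerns the wording of one of KMQ's conditions.

# 2 Methodology

The two estimators are described in Subsection 2.1. Their joint limit and the resulting threshold are given in Subsection 2.2.

## 2.1 The LLK and CWM Estimators

Model (1) is observed on an $n\times n$ grid with spacing $1/n$. Write $m=G\{f\}$. Fix an interior point $p_0$ of $\Omega$, let $(x,y)$ be the index of a pixel nearest to it, and put $\xi_n=m(x/n,y/n)$. For an integer bandwidth $k=o(n)$, let

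$$D=\{(i,j)\in\mathbb Z^2: i^2+j^2\le k^2\},\qquad N=|D|.$$

For large $n$, the whole window $(x,y)+D$ lies in the image, as it does in KMQ's proof. We label its pixels by their offsets from the center, so that

$$Z_{ij}=\xi_n+d_{ij}+\varepsilon_{ij},\qquad d_{ij}=m\Big(\frac{x+i}{n},\frac{y+j}{n}\Big)-\xi_n .$$

All sums and maxima below are over $(i,j)\in D$.

The LLK estimator $\widehat a_n$ is the value of $a$ that solves

$$\min_{a,b,c}\ \sum\Big[Z_{ij}-a-\frac{bi}{n}-\frac{cj}{n}\Big]^2K_{ij},\qquad K_{ij}=K(i/k,j/k), \tag{2}$$

where $K$ is a kernel function. The CWM filter (Ko and Lee, 1991) counts the central observation $W$ times, where $W\ge1$ is fixed. Its weights are $w_{00}=W/(N+W-1)$ and $w_{ij}=1/(N+W-1)$ otherwise, and its output is

$$\widetilde a_n=\inf\Big\{z:\ \sum w_{ij}\mathbf 1(Z_{ij}\le z)\ge \tfrac12\Big\}. \tag{3}$$

## 2.2 Joint Limit and Threshold Selection

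We use the following conditions.

- **(A1)** The errors are i.i.d. copies of a variable $\varepsilon$ with mean $0$ and variance $\sigma^2<\infty$. Its distribution function $\Psi$ satisfies $\Psi(0)=1/2$ and has a derivative $\psi(0)>0$ at $0$.
- **(A2)** $K$ is a radially symmetric density, continuous on the closed unit disk and zero outside it.
- **(A3)** $k\to\infty$, $k/n\to0$ and $k\max|d_{ij}|\to0$.

**Proposition 1.** *Under (A1)–(A3), as $n\to\infty$,*

$$k\begin{pmatrix}\widehat a_n-\xi_n\\ \widetilde a_n-\xi_n\end{pmatrix}\xrightarrow{d}N(0,\Sigma), \tag{4}$$

*where*

$$\Sigma_{11}=\sigma^2\iint K^2,\qquad \Sigma_{12}=\Sigma_{21}=\frac{E|\varepsilon|}{2\pi\psi(0)},\qquad \Sigma_{22}=\frac{1}{4\pi\psi(0)^2}.$$

This contains Proposition 1 of KMQ. Lemma 1 in Appendix B checks that their conditions (B1)–(B5), with (B2) understood as in their proof, imply (A1)–(A3).

Let $\tau^2=\Sigma_{11}+\Sigma_{22}-2\Sigma_{12}$. The Cauchy–Schwarz inequality gives $\iint K^2\ge1/\pi$, so

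$$\pi\tau^2\ge E\Big(|\varepsilon|-\frac1{2\psi(0)}\Big)^2>0.$$

Under (A1)–(A3), the rule that reports an edge when $|\widehat a_n-\widetilde a_n|>\Phi^{-1}(1-\beta/2)\,\tau/k$ therefore has limiting false alarm probability $\beta$. Here $\Phi$ is the standard normal distribution function.

# 3 Comparison with Existing Proofs

We know of no published proof of (4) other than KMQ's, but the arguments of Ghosh (1971) and of Hjort and Pollard (1993) could be adapted to give shorter ones. Every one of these routes needs the elementary weight calculations of Appendix A and a bivariate central limit theorem. Table 1 lists what each needs in addition.

*Table 1: Steps used to reduce (4) to a central limit theorem.*

| Route | Steps |
|---|---|
| KMQ | A bias bound for the population median of the window; an almost sure rate by Hoeffding's inequality; an oscillation bound by Bernstein's inequality; a coupling to i.i.d. data and a second Bernstein bound |
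| Ghosh | Inversion of (3); a variance bound for local increments of the empirical distribution function; a lemma turning comparisons of events into an $o_P(1)$ remainder |
| Hjort and Pollard | A quadratic expansion of the absolute loss; a variance bound for its remainder; a uniform convergence lemma for convex functions; a lemma on nearness of minimizers |
| This paper | Inversion of (3) |

The first three routes prove that the median is close to a linear statistic, which is more than (4) asserts. We avoid this by letting the sum of independent vectors depend on the argument of the distribution function. The only cost is that two moments are computed at a threshold tending to zero instead of at zero, which is done in display (10) below.

# 4 Concluding Remarks

We have derived the limit theorem behind KMQ's edge criterion directly from the Lindeberg–Feller theorem. The image enters the proof only through deterministic quantities, so the admissible bandwidths are easy to read off. KMQ take $k\asymp n^\alpha$ with $0<\alpha<1/3$. If $G\{f\}$ is Lipschitz at $p_0$, then (A3) holds whenever $k\to\infty$ and $k=o(n^{1/2})$.

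The argument has some limitations. First, it gives no almost sure rate for the median. Second, like KMQ's proposition, it concerns a single interior point, and simultaneous control of false alarms over the image would need more. Finally, it says nothing about the power of the criterion near an edge.

# References

Bahadur, R. R. (1966). A note on quantiles in large samples. *Annals of Mathematical Statistics*, 37(3):577–580.

Bhattacharya, P. K. and Gangopadhyay, A. K. (1990). Kernel and nearest-neighbor estimation of a conditional quantile. *Annals of Statistics*, 18(3):1400–1415.

Bräutigam, M. and Kratz, M. (2019). On the dependence between functions of quantile and dispersion estimators. arXiv:1904.11871.

Einmahl, J. H. J. and He, Y. (2026). Tighter confidence intervals for quantiles of heterogeneous data. arXiv:2601.17302.

Ferguson, T. S. (n.d.). Asymptotic joint distribution of sample mean and a sample quantile. Unpublished note, UCLA.

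Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. *Annals of Mathematical Statistics*, 42(6):1957–1961.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Kang, Y., Mukherjee, P. S., and Qiu, P. (2018). Efficient blind image deblurring using nonparametric regression and local pixel clustering. *Technometrics*, 60(4):522–531.

Ko, S.-J. and Lee, Y. H. (1991). Center weighted median filters and their applications to image enhancement. *IEEE Transactions on Circuits and Systems*, 38(9):984–993.

Li, X., Lei, Q., and Wu, W. B. (2026). Directional bias in quantile SGD and score-inversion inference under dependence. arXiv:2611.28367.

Lin, P.-E., Wu, K.-T., and Ahmad, I. A. (1980). Asymptotic joint distribution of sample quantiles and sample mean with applications. *Communications in Statistics: Theory and Methods*, 9(1):51–60.

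Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley.

Stigler, S. M. (1973). Laplace, Fisher, and the discovery of the concept of sufficiency. *Biometrika*, 60(3):439–445.

Swanson, J. (2011). Fluctuations of the empirical quantiles of independent Brownian motions. *Stochastic Processes and their Applications*, 121(3):479–514. arXiv:0812.4102.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

# Appendix

## A The LLK and CWM Weights

By symmetry, $\sum iK_{ij}=\sum jK_{ij}=0$. The normal equation for $a$ in (2) thus gives

$$\widehat a_n=\sum v_{ij}Z_{ij},\qquad v_{ij}=K_{ij}\Big/\sum K_{i'j'}. \tag{5}$$

By convergence of Riemann sums, $N/k^2\to\pi$, $k^{-2}\sum K_{ij}\to1$ and $k^{-2}\sum K_{ij}^2\to\iint K^2$. Hence $\max v_{ij}$ and $\max w_{ij}$ are $O(k^{-2})$, and

$$k^2\sum v_{ij}^2\to\iint K^2,\qquad k^2\sum v_{ij}w_{ij}\to\frac1\pi,\qquad k^2\sum w_{ij}^2\to\frac1\pi. \tag{6}$$

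The last two limits follow from the identity $\sum c_{ij}w_{ij}=[1+(W-1)c_{00}]/(N+W-1)$, which holds whenever $\sum c_{ij}=1$.

## B Technical Details

We use the following form of the Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27). For each $n$, let $X_{n,l}$ be finitely many independent, centered random vectors with finite second moments. If $\sum_l\operatorname{Cov}X_{n,l}\to\Sigma$ and $\sum_lE\big[\|X_{n,l}\|^2\mathbf 1(\|X_{n,l}\|>\delta)\big]\to0$ for every $\delta>0$, then $\sum_lX_{n,l}\xrightarrow{d}N(0,\Sigma)$.

***Proof of Proposition 1.*** Fix $s,t\in\mathbb R$ and put $z_{ij}=t/k-d_{ij}$. By (A3), $kz_{ij}\to t$ uniformly over $D$. Define the independent, centered vectors

$$X_{ij}=k\Big(v_{ij}\,\varepsilon_{ij},\ \ w_{ij}\,\frac{\Psi(z_{ij})-\mathbf 1(\varepsilon_{ij}\le z_{ij})}{\psi(0)}\Big),$$

and let $(U_n,V_n)=\sum X_{ij}$.

By (3), $\widetilde a_n\le\xi_n+t/k$ if and only if $\sum w_{ij}\mathbf 1(\varepsilon_{ij}\le z_{ij})\ge1/2$. Together with (5), this gives the exact identity

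$$\big\{k(\widehat a_n-\xi_n)\le s,\ k(\widetilde a_n-\xi_n)\le t\big\}=\{U_n\le s_n,\ V_n\le t_n\}, \tag{7}$$

where

$$s_n=s-k\sum v_{ij}d_{ij},\qquad t_n=k\sum w_{ij}\frac{\Psi(z_{ij})-1/2}{\psi(0)} \tag{8}$$

are nonrandom. Each set of weights is nonnegative with sum one, and $\Psi(z)-1/2=\psi(0)z+o(|z|)$. Hence (A3) gives

$$s_n\to s,\qquad t_n\to t. \tag{9}$$

It remains to check the two conditions of the Lindeberg–Feller theorem. As $z\to0$,

$$\operatorname{Var}\mathbf 1(\varepsilon\le z)=\Psi(z)[1-\Psi(z)]\to\tfrac14,\qquad -E[\varepsilon\mathbf 1(\varepsilon\le z)]\to-E[\varepsilon\mathbf 1(\varepsilon\le 0)]=\tfrac12E|\varepsilon|, \tag{10}$$

where the last equality uses $E\varepsilon=0$. Since $\max|z_{ij}|\to0$, (6) and (10) give $\sum\operatorname{Cov}X_{ij}\to\Sigma$. Also, $\|X_{ij}\|\le C(1+|\varepsilon_{ij}|)/k$ for a constant $C$. With $Y=C(1+|\varepsilon|)$, the Lindeberg sum is therefore at most

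$$\frac N{k^2}\,E\big[Y^2\mathbf 1(Y>\delta k)\big],$$

which tends to zero because $EY^2<\infty$. Thus $(U_n,V_n)\xrightarrow{d}N(0,\Sigma)$.

The distribution function $\Phi_\Sigma$ of $N(0,\Sigma)$ is continuous, since $\Sigma_{11},\Sigma_{22}>0$. By (9), the probability of the event (7) tends to $\Phi_\Sigma(s,t)$. As $s$ and $t$ were arbitrary, (4) follows. $\square$

Next, we check that KMQ's setting is covered. There the errors have a density $\psi$, so an observation at location $p$ has distribution function $\Gamma(z|p)=\Psi(z-m(p))$ and density $\gamma(z|p)=\psi(z-m(p))$. Let $\xi$ be a median of $\Gamma(\cdot|p_0)$. With subscripts denoting partial derivatives, their conditions are as follows.

- **(B1)** $\Gamma(\xi|p_0)=1/2$ and $\gamma(\xi|p_0)>0$.
- **(B2)** Near $(p_0,\xi)$, the derivatives $\Gamma_{xx},\Gamma_{yy}$ exist, and $\gamma_z,\gamma_{xx},\gamma_{yy}$ exist and are bounded. Uniformly for $z$ near $\xi$, $\gamma_x,\gamma_y$ are bounded at $p_0$ and $\gamma_{xx},\gamma_{yy}$ are Lipschitz at $p_0$.
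- **(B3)** The errors are i.i.d. with mean $0$, median $0$ and variance $\sigma^2$, and $f$ is piecewise twice continuously differentiable.
- **(B4)** $K$ is a radially symmetric Lipschitz density on the unit disk.
- **(B5)** $k\asymp n^\alpha$ for some $\alpha\in(0,1/3)$.

KMQ understand the differentiability in (B2) jointly in the two location coordinates: the proof of their Lemma 1 uses a second-order Taylor expansion of $\Gamma$ about $p_0$. From this reading we need only

$$\Gamma(\xi|p)-\Gamma(\xi|p_0)=O(\|p-p_0\|). \tag{11}$$

**Lemma 1.** *Conditions (B1)–(B5), with (B2) understood to include (11), imply (A1)–(A3).*

*Proof.* Condition (B4) gives (A2). By (B1) and (B2), $\gamma(\cdot|p_0)$ is continuous and positive near $\xi$, so $\xi$ is the only median. By (B3), $\xi=m(p_0)$. Hence $\psi$ is continuous and at least some $c>0$ on an interval $[-\delta,\delta]$, and (A1) follows.

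With $d(p)=m(p)-\xi$, (11) gives

$$c\min\{|d(p)|,\delta\}\le|\Psi(-d(p))-\Psi(0)|=O(\|p-p_0\|),$$

so $d(p)=O(\|p-p_0\|)$ as $p\to p_0$. Every pixel of the window is within $(k+1)/n$ of $p_0$. Thus $k\max|d_{ij}|=O(k^2/n)$, and (B5) gives (A3). $\square$

## C The Literal Reading of Condition (B2)

One could instead read (B2) as asking only that $\Gamma_{xx}$ and $\Gamma_{yy}$ exist along horizontal and vertical lines. The following result shows that this makes no difference unless $\psi$ is constant near zero, and that in this case the claim itself can be false. It is not used in the proofs above.

**Proposition 2.** *Let (B1)–(B5) be read in this literal sense.*

*(i) If $\psi$ is not constant on any neighborhood of $0$, these conditions imply (11), and hence (4).*

*(ii) With uniform noise, the conditions can hold while (4) fails, even when $f$ and $G\{f\}$ are continuous.*

*Proof.* (i) The first paragraph of the proof of Lemma 1 does not use (11), so $\xi=m(p_0)$. Choose a closed square $Q$ centered at $p_0$ and $\delta>0$ such that (B2) holds on $Q\times[\xi-2\delta,\xi+2\delta]$ with bound $M$, and $\psi>0$ on $[-\delta,\delta]$. Choose $z_0\in[-\delta,\delta]$ with $\psi'(z_0)\ne0$, and put

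$$h(p)=\gamma(\xi+z_0|p)=\psi(z_0-d(p)).$$

Integrating $\gamma(\cdot|p)$ over $[\xi+z_0,\xi+z_0+\delta]$ gives $1\ge\delta(h(p)-M\delta)$, so $h$ is bounded on $Q$. So are $h_{xx}$ and $h_{yy}$. Taylor's formula along horizontal and vertical segments then bounds $h_x$ and $h_y$, and $h$ is Lipschitz on $Q$. Since $\psi'(z_0)\neq0$, there are $\eta\in(0,\delta)$ and $C>0$ such that, on $Q$,

$$|d(p)|\le\eta\quad\Longrightarrow\quad|d(p)|\le C\|p-p_0\|. \tag{12}$$

Suppose that $|d(p)|>\eta$. Join $p_0$ to $p$ by one horizontal and one vertical segment. The function $\Gamma(\xi|\cdot)=\Psi(-d(\cdot))$ is continuous along this path, and $\Psi$ is strictly increasing on $[-\delta,\delta]$. So some point $p'$ of the path has $|d(p')|=\eta$, and (12) gives $\eta\le C\|p'-p_0\|\le C\|p-p_0\|$. The conclusion of (12) therefore holds for all $p\in Q$ with $\|p-p_0\|<\eta/C$. Since $\Psi$ is differentiable at $0$, (11) follows.

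(ii) Let $\varepsilon$ be uniform on $[-1,1]$, $p_0=(1/2,1/2)$ and $k=\lfloor n^{1/4}\rfloor$. Define

$$q(a,b)=a^2b^2(a^2+b^2)^{-15/8},\qquad q(0,0)=0.$$

This function is continuous, homogeneous of degree $1/4$, and smooth along every horizontal and vertical line. Take $f(x,y)=x$, and let $g(\cdot,\cdot\,;p)$ be the uniform density on a small disk centered at $(-q(p-p_0),0)$. Then $m(p)=f(p)+q(p-p_0)$. Near $(p_0,\xi)$ we have $\gamma\equiv1/2$ and $\Gamma(z|p)=(1+z-m(p))/2$, so the literal conditions hold. However, for even $n$,

$$E\,k(\widehat a_n-\xi_n)=k\,(k/n)^{1/4}\sum v_{ij}\,q(i/k,j/k)\sim n^{1/16}\iint Kq\to\infty,$$

while the variance of $k\widehat a_n$ is bounded by (6). Hence (4) fails. $\square$
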